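# Bounding the Loss of Optimal $L$-Lag Couplings without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L$-lag couplings bound the total variation distance between a Markov chain and its target by a telescoping sum. Even with the best coupling, the bound equals the length of the path that the marginal distributions have yet to travel, which can exceed the distance between its endpoints. We ask how long this path can be, and obtain answers that do not involve the mixing time. For positive reversible kernels on general state spaces, we show that (i) the length is at most $60\log(1/\alpha)$, where $\alpha$ is a local minorization constant. For a chain started at an atom $x$ one can take $\alpha=\pi(x)$. Consequently (ii) some $1$-lag coupling has expected meeting time at most $1+60\log(1/\alpha)$, however slowly the chain mixes, and (iii) on finite spaces the optimal bound is within a factor $120\log(1/\pi_{\min})$ of the exact distance, for all lags, times and initial distributions. Without reversibility, we show that (iv) for lazy chains on $n$ states the same statements hold with order $n$ in place of the logarithms. All these orders are sharp.

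## 1 Introduction

Markov chain Monte Carlo (MCMC) algorithms approximate a target $\pi$ by the marginal distribution $\pi_t$ of a chain after $t$ steps. To assess the error, Biswas, Jacob and Vanetti (2019) run two copies of the chain, one $L$ steps ahead of the other, and turn their meeting time into an upper bound on the total variation (TV) distance $d_{\rm TV}(\pi_t,\pi)$. Their construction builds on the unbiased estimators of Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020). They point to two sources of slack: the coupling need not be maximal, and the proof applies the triangle inequality many times.

Several later works study this bound. Craiu and Meng (2022) sharpen it with control variates, in the regime where it exceeds one. Papp and Power (2026a) show that it reduces to the classical coupling inequality as $L\to\infty$, and Papp and Power (2026b) analyze lagged estimators under contractivity. We are not aware of a result that determines the worst-case cost of the triangle inequalities at a fixed lag. This is the part of the slack that no choice of coupling can remove.

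The question concerns the length $\sum_t d_{\rm TV}(\pi_t,\pi_{t+1})$ of the path of marginals. Renewal arguments show that such sums are finite, with bounds involving hitting times (Pitman, 1974). In operator theory, their finiteness characterizes $\ell_1$-maximal regularity (Kalton and Portal, 2008). For lazy chains each term is $O(t^{-1/2})$ (Levin and Peres, 2017, Chapter 5), which is not summable. In continuous time, Nishiyama and Hasegawa (2025) bound the speed of the marginals by the square root of the entropy production divided by $t$. Integrating their bound leaves a dependence on the time horizon. Gupta, Balakrishnan and Ramdas (2021) study a Euclidean analogue for gradient descent.

We bound the length with no dependence on the rate of convergence. For a uniform target on $n$ points, the largest length among lazy reversible chains has order $\log n$, and among all lazy chains it has order $n$. The reversible result extends to general state spaces under a local minorization alone, with no drift condition or spectral gap.

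Section 2 identifies the optimal $L$-lag bound, states the result for reversible chains, and gives examples. Section 3 applies it to the Ising model and to random walk Metropolis–Hastings. Section 4 treats non-reversible chains. The two theorems are proved in the appendix.

## 2 Optimal $L$-lag couplings

Let $K$ be a $\pi$-invariant Markov kernel on a Polish space $\mathcal X$. Write $\pi_t=\pi_0K^t$, and suppose throughout that $d_{\rm TV}(\pi_t,\pi)\to0$. A kernel is *lazy* if $K(x,\{x\})\ge1/2$ for all $x$.

**Definition 2.1.** ($L$-lag coupling.) An $L$-lag coupling is a pair of processes $(X_t)_{t\ge0}$, $(Y_t)_{t\ge0}$, each marginally a Markov chain with initial distribution $\pi_0$ and kernel $K$, such that $X_t=Y_{t-L}$ for all $t\ge\tau^{(L)}:=\inf\{t\ge L:X_t=Y_{t-L}\}$.

The bound of Biswas et al. (2019) is
$$d_{\rm TV}(\pi_t,\pi)\le B_L(t):=\mathbb E\Big[\max\Big(0,\Big\lceil\frac{\tau^{(L)}-L-t}{L}\Big\rceil\Big)\Big]=\sum_{j\ge1}\mathbb P(\tau^{(L)}>t+jL).\tag{1}$$
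We allow $\tau^{(L)}=L$, as they do in their Section 4. Forbidding it changes $B_L(t)$ only at $t=0$, and by at most one. We do not require the pair to evolve according to a joint Markov kernel; Section 2.2.2 shows that this matters. Define
$$B_L^*(t):=\sum_{j\ge0}d_{\rm TV}(\pi_{t+jL},\pi_{t+(j+1)L}).$$

**Proposition 2.2.** (Optimal bound.) Every $L$-lag coupling satisfies $B_L(t)\ge B^*_L(t)\ge d_{\rm TV}(\pi_t,\pi)$. There is one, which we call *optimal*, with $B_L(t)=B_L^*(t)$ for all $t$ and $\mathbb E[\tau^{(L)}]\le L(1+B_L^*(0))$.

*Proof.* The first claim follows from $\mathbb P(\tau^{(L)}>s+L)\ge d_{\rm TV}(\pi_s,\pi_{s+L})$ and the triangle inequality.

By the maximal coupling theorem (Griffeath, 1975; Goldstein, 1979), chains started from $\pi_L$ and $\pi_0$ can be coupled to agree from a random time $T$ onwards, with $\mathbb P(T>s)=d_{\rm TV}(\pi_{s+L},\pi_s)$ for all $s$. Call them $(X_{L+s})$ and $(Y_s)$, and draw $X_0,\dots,X_{L-1}$ from their conditional law given $X_L$. Then $B_L=B_L^*$. Finally, $\mathbb E[\tau^{(L)}]=L+\sum_{t<L}B_L^*(t)$, and $B_L^*$ is non-increasing because $K$ contracts TV. ∎

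### 2.1 Main results

We use two assumptions.

**Assumption 2.3.** (Reversibility and positivity.) The kernel $K$ is $\pi$-reversible, and $K^L$ is positive semi-definite on $L^2(\pi)$.

For even $L$, positivity follows from reversibility. It holds for all $L$ for lazy reversible kernels, random-scan Gibbs samplers, and Metropolis–Hastings with Normal random walk proposals (for the last, see Baxendale, 2005).

**Assumption 2.4.** (Local minorization.) The initial distribution has a density $f_0$ with respect to $\pi$. There are $\alpha>0$ and a probability measure $\nu$ such that $K(y,\cdot)\ge\alpha f_0(y)\,\nu(\cdot)$ for all $y$.

This constrains the kernel only where the chain starts. If $\pi_0=\delta_x$ and $\pi(x)>0$, it always holds, with $\alpha=\pi(x)$ and $\nu=K(x,\cdot)$. If $K(y,\cdot)\ge\epsilon\nu$ on a set $\mathcal C$ and $\pi_0=\pi(\cdot\mid\mathcal C)$, it holds with $\alpha=\epsilon\pi(\mathcal C)$.

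**Theorem 2.5.** (Reversible chains.) Suppose that Assumption 2.3 holds.

(a) Under Assumption 2.4, $B_L^*(0)\le60\log(1/\alpha)$. Hence the optimal coupling satisfies
$$\mathbb E[\tau^{(L)}]\le L\,\big(1+60\log(1/\alpha)\big).$$

(b) If $\mathcal X$ is finite and $\pi_{\min}:=\min_x\pi(x)>0$, then for every $\pi_0$ and every $t\ge0$,
$$d_{\rm TV}(\pi_t,\pi)\le B_L^*(t)\le120\log(1/\pi_{\min})\;d_{\rm TV}(\pi_t,\pi).\tag{2}$$

The idea of the proof is as follows. A slow chain passes through arbitrarily many time scales, so a constant bound on the length per scale is not enough. We charge the length travelled at each scale to two monotone quantities. One is the relative entropy of $\pi_t$. The other is the logarithm of the probability that a stationary chain has regenerated by time $t$. Each varies by at most $\log(1/\alpha)$ in total. When the second barely moves, a renewal identity shows that a weighted average of the increments $\pi_t-\pi_{t-1}$ is small. When the first barely moves, these increments vary slowly in $t$, so they are individually small.

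### 2.2 Stylized examples

#### 2.2.1 Nested Gibbs updates

This example shows that the logarithms are necessary at every lag. Let $\mathcal X=[n]:=\{1,\dots,n\}$ and $\pi_0=\delta_1$. Let $\Pi_k$ redraw the state from $\pi(\cdot\mid[k])$ if it lies in $[k]$, and leave it unchanged otherwise. Set $K=\sum_kw_k\Pi_k$, with $w_k=\epsilon^{2k-2}$ for $k\ge2$ and the remaining weight on $\Pi_1=I$. For small $\epsilon$ this kernel is lazy and reversible.

Since $\Pi_j\Pi_k=\Pi_{\max(j,k)}$, we have $\pi_t=\mathbb E[\pi(\cdot\mid[M_t])]$, where $M_t$ is the largest of $t$ independent draws from $w$. For $k\ge2$, the marginal at time $L\lceil\epsilon^{1-2k}\rceil$ therefore tends to $\pi(\cdot\mid[k])$ as $\epsilon\to0$. By the triangle inequality,
$$\liminf_{\epsilon\to0}B_L^*(0)\ge\sum_{k=2}^n\frac{\pi(k)}{\pi([k])}.\tag{3}$$
For uniform $\pi$ the right side is at least $\log n-1$, while $\alpha=\pi_{\min}=1/n$. Both parts of Theorem 2.5 are thus sharp up to constants. For $\pi(k)\propto M^k$, the right side tends to $n-1$ as $M\to\infty$.

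#### 2.2.2 A bimodal target

This example shows a limitation of Markovian couplings, meaning those in which $(X_{t+L},Y_t)$ evolves by a joint kernel with both marginals $K$. Such couplings are known to be inefficient in some unlagged problems (Kumar and Ramesh, 2001).

Take $\mathcal X=\{-1,0,1\}$ and $\pi_0=\delta_0$. Let $K(0,\pm1)=1/4$ and $K(\pm1,0)=\epsilon\le1/2$, and let the chain hold otherwise. The marginals move monotonically along a segment, so $B_L^*(t)=d_{\rm TV}(\pi_t,\pi)\le2^{-t}$.

The function $x\mapsto x$ is an eigenfunction with eigenvalue $1-\epsilon$. Any Markovian coupling therefore has
$$\mathbb E[(X_{t+L}-Y_t)X_L]=(1-\epsilon)^t\,\mathbb P(X_L\ne0)\ge(1-\epsilon)^t/2.$$
Thus $\mathbb P(\tau^{(L)}>t+L)\ge(1-\epsilon)^t/4$ and $\mathbb E[\tau^{(L)}]\ge1/(4\epsilon)$. Here $\alpha=\pi(0)=2\epsilon/(1+2\epsilon)$, so Markovian couplings can need order $1/\alpha$ steps where Theorem 2.5 guarantees order $\log(1/\alpha)$.

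### 2.3 Role of the lag $L$

For a fixed positive reversible kernel satisfying Assumption 2.4, Theorem 2.5 gives $B_1^*(t)\to0$. Hence
$$B_L^*(t)\le d_{\rm TV}(\pi_t,\pi_{t+L})+B_1^*(t+L)\to d_{\rm TV}(\pi_t,\pi)\qquad\text{as }L\to\infty.$$
By (3), this convergence is not uniform over kernels.

On finite spaces, small lags already lose little in terms of burn-in. Let $t_{\rm mix}$ be the worst-case mixing time at level $1/4$, so that $d_{\rm TV}(\pi_{kt_{\rm mix}},\pi)\le2^{-k}$. By (2), $B_L^*(t)\le1/4$ as soon as
$$t\ge t_{\rm mix}\,\big\lceil\log_2\big(480\log(1/\pi_{\min})\big)\big\rceil .$$

## 3 Applications

### 3.1 Ising model

Consider $\pi_\beta(x)\propto\exp(\beta\sum_{i\sim j}x_ix_j)$ on a periodic square lattice with $d$ sites, and the random-scan single-site Gibbs sampler. There are $2d$ edges, so $\pi_{\min}\ge2^{-d}e^{-4\beta d}$. From any initial state, the optimal $1$-lag coupling satisfies
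$$\mathbb E[\tau^{(1)}]\le1+60\,d\,(\log2+4\beta).$$
This is $O(1+\beta)$ sweeps, at every temperature and lattice size. At low temperature the mixing time is exponential in $\sqrt d$ (Martinelli, 1999). The two facts are compatible because the meeting time has a long tail.

### 3.2 Random walk Metropolis–Hastings

Let $\pi$ have a density on $\mathbb R^d$, and use proposals $\mathcal N(y,\sigma^2I_d)$. Let $\pi_0$ be uniform on a cube of side $\sigma$ on which the target density is at least $m>0$. For $y,z$ in the cube, the proposal density is at least $(5\sigma)^{-d}$ and the acceptance probability is at least $m/\pi(y)$. Assumption 2.4 holds with $\nu=\pi_0$ and $\alpha=m(\sigma/5)^d$. For every $L$,
$$B_L^*(0)\le60\,\big(d\log(5/\sigma)+\log(1/m)\big).$$
The bound does not depend on the tails of the target, on the number of its modes, or on the barriers between them.

## 4 Non-reversible chains

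Without reversibility the marginals can rotate around $\pi$. Consider the walk on $\mathbb Z/n\mathbb Z$, $n\ge3$, that starts at $0$ and holds or moves one step clockwise with equal probabilities. Its first Fourier mode has modulus one and eigenvalue $\lambda=e^{ia}\cos a$, where $2a$ is one $n$-th of a full turn. For $L\le n$ we have $|1-\lambda^L|\ge L/n$ and $1-|\lambda|^L\le5L/n^2$. Testing against this mode gives
$$B_L^*(0)\ge\frac{|1-\lambda^L|}{2(1-|\lambda|^L)}\ge\frac n{10},$$
although the target is uniform.

A length of order $n$ can thus come from rotation at one frequency, or from $n$ separate time scales as in (3). The next result shows that the two effects cannot multiply. Write $\|M\|=\max_x\sum_y|M(x,y)|$.

**Theorem 4.1.** (Lazy chains.) There is a universal constant $C$ such that every lazy irreducible kernel on $n$ states satisfies
$$\sum_{t\ge0}\|K^{t+1}-K^t\|\le Cn.\tag{4}$$
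Hence $B_L^*(t)\le Cn\,d_{\rm TV}(\pi_t,\pi)$ for all $\pi_0$, $L$ and $t$, and the optimal coupling satisfies $\mathbb E[\tau^{(L)}]\le L(1+Cn)$.

The proof charges both effects to the function $N(p)=p\operatorname{tr}(p+I-K)^{-1}$, which increases from $1$ to $n$. Some form of laziness is needed, since nearly periodic two-state chains have arbitrarily large length.

For positive reversible kernels, the exact worst case in terms of $n$ follows from a known decomposition (see Miclo, 2010). Let $\lambda_1\le\dots\le\lambda_n=1$ be the eigenvalues. Micchelli and Willoughby (1979) prove that the products $\prod_{j\le k}(K-\lambda_j)$ have non-negative entries; their result is for symmetric non-negative matrices, and transfers by diagonal conjugation. So $\mu_k=\pi_0\prod_{j\le k}(K-\lambda_j)/(1-\lambda_j)$ is a probability vector for $0\le k<n$, with $\mu_{n-1}=\pi$ and
$$\mu_{k-1}K=\lambda_k\mu_{k-1}+(1-\lambda_k)\mu_k.$$
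Thus $\pi_t=\mathbb E[\mu_{J_t}]$ for a pure birth chain $(J_t)$ that jumps $n-1$ times. This gives $B_1^*(0)\le n-1$, which matches (3).

## 5 Discussion

The gap between an $L$-lag bound and the exact distance has two parts: $B_L^*-d_{\rm TV}$, due to telescoping, and $B_L-B_L^*$, due to the coupling. We have found the worst-case order of the first part. For positive reversible chains on finite spaces, any looseness beyond the logarithmic factor in (2) comes from the coupling, even at $L=1$. The results also show that a small average lagged meeting time is not in itself evidence of fast mixing.

Optimal couplings are built from the marginals $\pi_t$, so they are a benchmark and not a practical algorithm. Section 2.2.2 shows that approaching the benchmark requires, in general, non-Markovian constructions. Our constants are not optimized, and the one in Theorem 4.1 is large. We do not know whether $B_1^*(0)\le n-1$ for all lazy chains.

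## A Proofs

### A.1 Proof of Theorem 2.5

The kernel $K^L$ satisfies Assumption 2.4 with the same $\alpha$ and with $\nu K^{L-1}$ in place of $\nu$. For part (a) we may therefore assume that $L=1$ and that $K$ is positive.

Inner products and norms are with respect to $\pi$. By reversibility, $\pi_t$ has density $f_t=K^tf_0$. Assumption 2.4 forces $f_0\le1/\alpha$. Put
$$\ell=\log(1/\alpha),\qquad D_t=f_t-f_{t-1},\qquad H(g)=\int g\log g\,d\pi,\qquad H_t=H(f_t).$$
Both $\|D_t\|_1$ and $H_t$ are non-increasing, and $0\le H_t\le\ell$.

The first lemma is a discrete-time counterpart of the bound of Nishiyama and Hasegawa (2025). The entropy estimate in its proof goes back to Miclo (1997).

**Lemma A.1.** (Entropy controls increments.) Let $g\ge0$ be bounded, $g_s=K^sg$, $|h|\le1$ and $m\ge1$. Then
$$m\,|\langle g_m-g_{m-1},h\rangle|\le\langle g_{m+1},h^2\rangle+5\,\big(H(g)-H(g_m)\big).$$

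*Proof.* With $\nabla\varphi=\varphi(y)-\varphi(z)$, define
$$\mathcal E(\varphi,\psi)=\langle\varphi,(I-K)\psi\rangle=\tfrac12\iint\nabla\varphi\,\nabla\psi\;\pi(dy)K(y,dz),$$
$$\mathcal V(\varphi)=\langle\varphi,(I-K^2)\varphi\rangle=\int\operatorname{Var}_{K(z,\cdot)}(\varphi)\,\pi(dz).$$
Positivity gives $\mathcal E(\varphi,\varphi)\le\mathcal V(\varphi)$.

Take $\varphi=\sqrt g$ and $|u|\le1$. The identity $\nabla g\,\nabla u=2\nabla\varphi\,\nabla(\varphi u)-(u(y)+u(z))(\nabla\varphi)^2$ and Cauchy–Schwarz give
$$|\mathcal E(g,u)|\le2\sqrt{\mathcal V(\varphi)\mathcal V(\varphi u)}+2\mathcal V(\varphi).$$
For each $z$,
$$\varphi u-K\varphi(z)Ku(z)=(\varphi-K\varphi(z))\,u+K\varphi(z)\,(u-Ku(z)).$$
Since $(K\varphi)^2\le Kg$, Minkowski's inequality yields $\sqrt{\mathcal V(\varphi u)}\le\sqrt{\mathcal V(\varphi)}+\sqrt W$, where $W=\langle Kg,K(u^2)-(Ku)^2\rangle$. Hence $|\mathcal E(g,u)|\le5\mathcal V(\varphi)+W$.

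Next, integrate $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, with $a=g(y)$ and $b=Kg(z)$, against $\pi(dz)K(z,dy)$. This gives $\mathcal V(\varphi)\le H(g)-H(Kg)$. Therefore
$$|\mathcal E(g,u)|\le5\big(H(g)-H(Kg)\big)+\langle K^2g,u^2\rangle-\langle Kg,(Ku)^2\rangle.$$
Apply this to the pairs $(g_s,K^{m-1-s}h)$ for $s=0,\dots,m-1$. Each left side equals $|\langle g_m-g_{m-1},h\rangle|$, and the right sides telescope. ∎

**Lemma A.2.** (Increments vary slowly.) For $0\le r<m$,
$$\|D_{4m}-D_{4m-r}\|_1\le\frac{4.5\,r}{m^2}+\frac{10}m\,(H_m-H_{4m}).$$

*Proof.* Let $F=f_{2m+1}$. Apply Lemma A.1 with $g=f_m$ and $h=\operatorname{sign}(D_{2m})\mathbf 1\{m|D_{2m}|>F\}$. It gives
$$\int(m|D_{2m}|-F)_+\,d\pi\le5(H_m-H_{2m}).$$
So we can write $mD_{2m}=a+b$, with $|a|\le F$ and $\|b\|_1\le5(H_m-H_{2m})$.

Put $g^\pm=(F\pm a)/2\ge0$, so that $g^++g^-=F$ and $g^+-g^-=a$. For $x,y\ge0$,
$$0\le(x+y)\log(x+y)-x\log x-y\log y\le(x+y)\log2.$$
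Hence $\sum_\pm H(g^\pm)\le H_{2m+1}$ and $\sum_\pm H(K^mg^\pm)\ge H_{3m+1}-\log2$. Applying Lemma A.1 to $g^+$ and $g^-$, and using $3m+1\le4m$, we get
$$m\,\|(K^m-K^{m-1})a\|_1\le1+5\log2+5(H_{2m}-H_{4m}).$$

Now $m(D_{4m}-D_{4m-r})=(K^{2m}-K^{2m-r})(a+b)$. Since $K$ contracts $L^1$, its norm is at most $r\|(K^m-K^{m-1})a\|_1+2\|b\|_1$. The claim follows from $r<m$ and $1+5\log2<4.5$. ∎

Let $R(y,\cdot)=K(y,\cdot)-\alpha f_0(y)\nu(\cdot)$, a sub-Markov kernel. Define
$$\kappa_r=\alpha\,\nu R^r1,\qquad s_m=\sum_{r<m}\kappa_r.$$
The sequence $(\kappa_r)$ is non-negative and non-increasing, and $s_1=\alpha$. The next lemma uses the classical decomposition at the last regeneration (Nummelin, 1984).

**Lemma A.3.** (Averaged increments are small.) For $t\ge m\ge1$, we have $s_m\le1$ and $\big\|\sum_{r<m}\kappa_rD_{t-r}\big\|_1\le2\kappa_m$.

*Proof.* Apply $K^{t+1}-R^{t+1}=\sum_{r=0}^tK^{t-r}(K-R)R^r$ to the constant function $1$:
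$$1-R^{t+1}1=\sum_{r=0}^t\kappa_rf_{t-r}.$$
Integrating gives $s_{t+1}\le1$. The left side is non-decreasing in $t$, so subtracting the same identity at $t-1$ gives
$$0\le\sum_{r<m}\kappa_rD_{t-r}+\kappa_mf_{t-m}-\sum_{r=m+1}^t(\kappa_{r-1}-\kappa_r)f_{t-r}.$$
The last sum is non-negative. Thus $\sum_{r<m}\kappa_rD_{t-r}$ is at least $-\kappa_mf_{t-m}$. It has integral zero, so its norm is at most $2\kappa_m$. ∎

*Proof of Theorem 2.5.* Lemma A.3 with $t=4m$, together with Lemma A.2, gives
$$\|D_{4m}\|_1\le\frac{2\kappa_m}{s_m}+\frac{4.5}{m^2}\sum_{r<m}\frac{r\kappa_r}{s_m}+\frac{10}m(H_m-H_{4m}).$$
We sum each term over $m\ge1$. Since $\kappa_m/s_m\le1$ and $x\le\log_2(1+x)$ on $[0,1]$,
$$\sum_m\frac{\kappa_m}{s_m}\le\sum_m\log_2\frac{s_{m+1}}{s_m}\le\frac\ell{\log2}.$$
Since $\sum_{m>r}m^{-2}\le1/r$,
$$\sum_m\frac1{m^2}\sum_{r<m}\frac{r\kappa_r}{s_m}\le\sum_{r\ge1}\frac{\kappa_r}{s_{r+1}}\le\sum_{r\ge1}\log\frac{s_{r+1}}{s_r}\le\ell.$$
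Since $\sum_{m=k}^{4k-1}1/m\le11/6$ for every $k\ge1$,
$$\sum_m\frac{H_m-H_{4m}}m=\sum_{j\ge1}(H_j-H_{j+1})\sum_{j/4<m\le j}\frac1m\le\frac{11}6\,\ell.$$
Altogether $\sum_m\|D_{4m}\|_1\le26\ell$. By monotonicity, $\frac12\sum_{t\ge4}\|D_t\|_1\le52\ell$.

Since $\pi\ge\alpha\pi_0$, each of the first three terms of $B_1^*(0)$ is at most $2d_{\rm TV}(\pi_0,\pi)\le2(1-\alpha)\le2\ell$. So $B_1^*(0)\le58\ell$, and Proposition 2.2 completes part (a).

For part (b), return to general $L$ and write
$$\pi_{t+(j+1)L}-\pi_{t+jL}=\sum_x(\pi_t(x)-\pi(x))\,\delta_x\big(K^{(j+1)L}-K^{jL}\big).$$
Sum the norms over $j$, and apply (a) to each $\delta_x$ with $\alpha=\pi(x)$. This gives
$$B_L^*(t)\le60\sum_x|\pi_t(x)-\pi(x)|\log(1/\pi(x)),$$
which implies (2). ∎

### A.2 Proof of Theorem 4.1

We first work in continuous time. Put
$$A=I-K,\qquad P_t=e^{-tA},\qquad v(t)=\|AP_t\|,$$
and let $(Z_t)$ be the chain with semigroup $(P_t)$. The function $v$ is continuous, non-increasing and exponentially decaying. Also $\|A^2P_{2t}\|\le v(t)^2$.

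For $U\subseteq\mathcal X$, let $A_U$ be the corresponding principal submatrix. For $p>0$ let $\chi_U(p)=\det(p+A_U)$, with $\chi_\emptyset=1$. The eigenvalues of $A_U$ have non-negative real parts and are closed under conjugation, so $\chi_U$ has non-negative coefficients. Define
$$N_U(p)=\frac{p\chi_U'(p)}{\chi_U(p)}=p\int_0^\infty e^{-ps}\operatorname{tr}e^{-sA_U}\,ds.\tag{5}$$
Consider an integer random variable whose probabilities are proportional to the terms of the polynomial $\chi_U(p)$. Its mean is $N_U(p)$ and its variance is $pN_U'(p)$. In particular $N_U'\ge0$. We drop the subscript when $U=\mathcal X$. By irreducibility, $\int_0^\infty N'(p)\,dp=n-1$.

We use the standard expansion of cofactors over self-avoiding paths:
$$(p+A)^{-1}(y,z)=\sum_{\gamma:y\to z}K(\gamma)\,\frac{\chi_{\mathcal X\setminus\gamma}(p)}{\chi(p)}.\tag{6}$$
Here $K(\gamma)$ is the product of the transition probabilities along $\gamma$, and for $y=z$ the only path is the trivial one. These objects are familiar from spanning forests (Chebotarev and Agaev, 2002), where $N(p)$ is an expected number of roots (Avena and Gaudillière, 2018).

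**Lemma A.4.** (Scales where $N$ is flat.) For $p>0$ and $t\ge0$, $\;v(2t)\le2N'(p)\,(p+v(t))^2$.

*Proof.* Write $\chi(p)=\sum_kc_kp^k$. By (6), $p(p+A)^{-1}=\sum_kp^kM_k/\chi(p)$ for some matrices $M_k$ with non-negative entries. The left side is stochastic for all $p$, so every row of $M_k$ sums to $c_k$. Differentiating in $p$ gives
$$pA(p+A)^{-2}=\sum_k(k-N(p))\,p^kM_k/\chi(p).$$
Let $\xi,\xi'$ be independent with $\mathbb P(\xi=k)=c_kp^k/\chi(p)$. As they are integers,
$$p\,\|A(p+A)^{-2}\|\le\mathbb E|\xi-\mathbb E\xi|\le\mathbb E|\xi-\xi'|\le\mathbb E(\xi-\xi')^2=2pN'(p).$$
Now use $AP_{2t}=A(p+A)^{-2}\big((p+A)P_t\big)^2$. ∎

The next lemma expresses that a chain with few states is an imprecise clock, in the spirit of Aldous and Shepp (1987). The Poisson representation in its proof is the usual one for erased loops (see Le Jan, 2011); we derive what we need from (6).

**Lemma A.5.** (Noise in the elapsed time.) Let $p\ge2q>0$, let $Z_0=y$, and let $S$ be an independent exponential variable of rate $q$. Suppose that $g(s,z)$ has a derivative $g'$ in $s$ that is bounded by $\omega$ and is $\omega^2$-Lipschitz in $s$. Then
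$$\big|\mathbb E[Sg'(S,Z_S)]\big|\le\sqrt{\frac{3p}q\operatorname{Var}g(S,Z_S)}+\omega N'(p)+\frac{7\omega^2}{4q^2}.$$

*Proof.* For a self-avoiding path $\gamma$ starting at $y$, define
$$\rho_\gamma(ds)=\big(\operatorname{tr}e^{-sA}-\operatorname{tr}e^{-sA_{\mathcal X\setminus\gamma}}\big)\,e^{-qs}\,\frac{ds}s.$$
The difference of traces lies in $[0,n]$, because killing the chain on $\gamma$ lowers its transition probabilities. For $\lambda\ge0$, integrating $\chi_U'/\chi_U$ from $q$ to $q+\lambda$ using (5) gives
$$\frac{\chi_{\mathcal X\setminus\gamma}(q+\lambda)}{\chi(q+\lambda)}=\frac{\chi_{\mathcal X\setminus\gamma}(q)}{\chi(q)}\exp\Big(-\int(1-e^{-\lambda s})\,\rho_\gamma(ds)\Big).$$
Also $\mathbb E[e^{-\lambda S};Z_S=z]=q(q+\lambda+A)^{-1}(y,z)$. By (6), we can therefore realize $(S,Z_S)$ as follows. Draw a path $\Gamma$ with probabilities $qK(\gamma)\chi_{\mathcal X\setminus\gamma}(q)/\chi(q)$, and let $Z_S$ be its endpoint. Given $\Gamma$, let $S$ be the sum of the points $(\zeta_i)$ of a Poisson process with intensity $\rho_\Gamma$. The conditional mean and variance of $S$ are
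$$m_\Gamma=\int s\,\rho_\Gamma(ds),\qquad V_\Gamma=\int s^2\rho_\Gamma(ds),$$
so $\mathbb Em_\Gamma=1/q$ and $\mathbb EV_\Gamma\le1/q^2$.

Differentiating (5) gives
$$\int s(1-ps)e^{-(p-q)s}\rho_\gamma(ds)=N'(p)-N'_{\mathcal X\setminus\gamma}(p)\le N'(p).$$
Let $\phi(s)=\min(2ps,3/2)$. We claim that $\phi(s)\ge1-(1-ps)e^{-(p-q)s}$. With $x=ps$, the right side is at most $1-(1-x)^2$ when $x\le1$, and at most $1+(x-1)e^{-x/2}<3/2$ when $x>1$. This proves the claim, and hence $\int s\phi\,d\rho_\gamma\ge m_\gamma-N'(p)$.

Choose $c_\gamma\in[0,1]$ with $c_\gamma\int s\phi\,d\rho_\gamma=(m_\gamma-N'(p))_+$, and set
$$W=c_\Gamma\Big(\sum_i\phi(\zeta_i)-\int\phi\,d\rho_\Gamma\Big).$$
Then $\mathbb EW=0$. Since $\phi(s)^2\le3ps$, we have $\mathbb EW^2\le3p/q$.

Given $\Gamma$ the state $Z_S$ is fixed, and we omit it from the notation. Mecke's formula gives
$$\mathbb E[Wg(S)\mid\Gamma]=c_\Gamma\int\phi(s)\,\mathbb E[g(S+s)-g(S)\mid\Gamma]\,\rho_\Gamma(ds).$$
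We make three successive replacements in the right side.

1. Replacing $g(S+s)-g(S)$ by $sg'(S)$ costs at most $\frac34\omega^2V_\Gamma$. It leaves $(m_\Gamma-N'(p))_+\,\mathbb E[g'(S)\mid\Gamma]$.
2. Replacing $(m_\Gamma-N'(p))_+$ by $m_\Gamma$ costs at most $\omega N'(p)$.
3. Replacing $m_\Gamma\mathbb E[g'(S)\mid\Gamma]$ by $\mathbb E[Sg'(S)\mid\Gamma]$ costs $|\operatorname{Cov}(S,g'(S)\mid\Gamma)|\le\omega^2V_\Gamma$.

Take expectations, and use $|\mathbb E[Wg(S,Z_S)]|^2\le\mathbb EW^2\operatorname{Var}g(S,Z_S)$. ∎

**Lemma A.6.** (Decay of the speed.) Let $\omega>0$. Suppose that $v(t)\le\omega$, $p\ge56\omega$ and $N'(p)\le1/(448\omega)$. Then $v(2t+T)\le\omega/4$ for $T=200p/\omega^2$.

*Proof.* Let $q=28\omega$ and $|h|\le1$. Put $u(r,\cdot)=P_{2t+r}h$ for $r\ge0$, and $u(r,\cdot)=u(0,\cdot)+r\dot u(0,\cdot)$ for $r<0$. The time derivative $\dot u$ is bounded by $\omega$ and is $\omega^2$-Lipschitz on $\mathbb R$.

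Fix $r\ge0$ and $y$, and take $g(s,z)=u(r-s,z)$ in Lemma A.5. Since $\mathbb E_y[g'(s,Z_s)]=-\dot u(r\vee s,y)$,
$$q\,\big|\mathbb E_y[Sg'(S,Z_S)]\big|\ge|\dot u(r,y)|-2\omega(1+qr)e^{-qr}.$$
Let $\sigma(r,y)^2$ be the variance of $u(r-(S\wedge r),Z_{S\wedge r})$. This variable differs from $g(S,Z_S)$ only on $\{S>r\}$, and there by at most $2+\omega(S-r)$. The difference has $L^2$ norm at most $3e^{-qr/2}$. As $q\omega N'(p)\le\omega/16$ and $7\omega^2/(4q)=\omega/16$, we obtain
$$|\dot u(r,y)|\le\sqrt{3pq}\,\big(\sigma(r,y)+3e^{-qr/2}\big)+\frac\omega8+2\omega(1+qr)e^{-qr}.\tag{7}$$

Now fix $x$. Draw $r$ uniformly on $[0,T]$, and then draw $y$ from $P_{T-r}(x,\cdot)$. The mean of $\dot u(r,y)$ is $\dot u(T,x)$. The process $u(T-(a\wedge T),Z_{a\wedge T})$, $a\ge0$, started at $Z_0=x$, is a martingale bounded by one. Its second moment $\Phi(a)$ is thus non-decreasing with values in $[0,1]$. By the Markov property, the mean of $\sigma(r,y)^2$ is
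$$\frac1T\int_0^T\mathbb E[\Phi(a+S)-\Phi(a)]\,da\le\frac{\mathbb ES}T=\frac1{qT}.$$
Averaging (7) therefore gives
$$|\dot u(T,x)|\le\sqrt{\frac{3p}T}\Big(1+\frac6{\sqrt{qT}}\Big)+\frac\omega8+\frac{4\omega}{qT}.$$
Here $\sqrt{3p/T}<0.1225\,\omega$ and $qT\ge560^2$, so the right side is below $\omega/4$. Take the supremum over $x$ and $h$. ∎

**Proposition A.7.** (Continuous time.) $\int_0^\infty v(t)\,dt\le224000\,(n-1)$.

*Proof.* Let $\theta(\omega)=\inf\{t\ge0:v(t)\le\omega\}$. Then $\Lambda:=\int_0^\infty v=\int_0^\infty\theta<\infty$. The set $E_\omega=\{p>0:N'(p)>1/(448\omega)\}$ is open and has finite measure $|E_\omega|$. We claim that
$$\theta(\omega/4)\le2\theta(\omega)+200\Big(1792\,N'(\omega)+\frac{|E_\omega|}{\omega^2}\Big).\tag{8}$$

If $N'(\omega)\le1/(32\omega)$, then Lemma A.4 with $p=\omega$ gives $\theta(\omega/4)\le2\theta(\omega)$. Otherwise $56/\omega\le1792N'(\omega)$. The closed interval $[56\omega,56\omega+|E_\omega|]$ contains some $p\notin E_\omega$, and Lemma A.6 with this $p$ gives (8).

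By Fubini's theorem, $\int_0^\infty|E_\omega|\,\omega^{-2}d\omega=448\int_0^\infty N'=448(n-1)$. Integrating (8) over $\omega$ yields $4\Lambda\le2\Lambda+448000\,(n-1)$. ∎

*Proof of Theorem 4.1.* We pass to discrete time by a standard stability argument (Thomée, 1965). By laziness, $J=2K-I$ is stochastic. We have
$$K^t=\psi(J)^tP_{t/4},\qquad\psi(z)=\tfrac12(1+z)\,e^{(1-z)/8}.$$
For $t\ge1$, write $\psi(z)^t=\sum_ka_kz^k$.

Let $\eta(\vartheta)=e^{-3i\vartheta/8}\psi(e^{i\vartheta})$, where $\vartheta$ ranges over the principal arguments. Then $|\eta(\vartheta)|=\cos(\vartheta/2)e^{(1-\cos\vartheta)/8}\le e^{-\vartheta^2/16}$. Also $\eta'(0)=0$, so $|\eta'(\vartheta)|=O(|\vartheta|)$. Parseval's identity, applied to $\eta^t$ and its derivative, gives
$$\sum_ka_k^2=O(t^{-1/2}),\qquad\sum_k(k-3t/8)^2a_k^2=O(t^{1/2}).$$
By Cauchy–Schwarz,
$$\Big(\sum_k|a_k|\Big)^2\le\sum_k\big(t+(k-3t/8)^2\big)a_k^2\;\sum_k\frac1{t+(k-3t/8)^2}=O(1).$$
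So $\|\psi(J)^t\|\le C_0$ for all $t\ge0$, with $C_0$ universal. Therefore
$$\sum_{t\ge0}\|K^{t+1}-K^t\|\le C_0\sum_{t\ge0}v(t/4)\le C_0\Big(2+4\int_0^\infty v\Big),$$
and Proposition A.7 gives (4).

Finally, $B_L^*(t)\le B_1^*(t)$ by the triangle inequality, and $\pi_{t+s+1}-\pi_{t+s}=(\pi_t-\pi)(K^{s+1}-K^s)$. Hence $B_L^*(t)\le Cn\,d_{\rm TV}(\pi_t,\pi)$. The bound on the meeting time follows from Proposition 2.2. ∎
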